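\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Io}{\mathsf{I_o}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\bf A Short Proof of a Stability Condition for Kalman Filtering with Bounded Markovian Packet Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Kalman filtering for an observable linear system whose packet-loss bursts have bounded lengths governed by an irreducible Markov chain. Wu, Shi, Xie and Johansson showed that the filter is peak-covariance stable if some choice of gains makes the spectral radius of a certain matrix less than one. We give a short, self-contained proof of their theorem that does not use the Riccati equation. Old estimation errors matter only along trajectories that produce zero output at every reception, and on such trajectories the gains have no effect. This reduces the theorem to a scalar recursion. For controllable process noise and a stationary chain, the same viewpoint also gives a necessary and sufficient condition.
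\end{abstract}

\section{Introduction}

In a networked control system, measurements reach the estimator through a channel that may drop them. The error covariance of the Kalman filter is then random, and its boundedness depends on both the plant and the channel.

Sinopoli et al.~\cite{sinopoli} studied this question for independent losses. For a two-state Markov channel, Huang and Dey~\cite{huang} proposed to examine the peak covariance, that is, the covariance at the end of each burst of losses. A spectral condition for that channel is given in~\cite{wsaj}. Another line of work~\cite{quevedo,rohr,marelli} controls the expected covariance at deterministic times through the probability that the observability matrix of the received measurements is rank deficient.

Some protocols limit the number of consecutive losses. Xiao, Xie and Fu~\cite{xiao} gave a norm-based condition for peak-covariance stability in this setting. Wu, Shi, Xie and Johansson~\cite{wu} replaced it with a less conservative, coordinate-free condition $\rho(H_K)<1$. Their proof imports three lemmas from~\cite{huang,xiao} and expands the expected covariance over all loss histories. This paper revisits their theorem, with two contributions.
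\begin{enumerate}
\item We prove the theorem from one elementary inequality for the trace of the covariance, in which neither the gains nor the loss statistics appear. Observability is the only structural assumption on the plant.
\item We show that this route loses nothing. Under the controllability and stationarity assumptions of~\cite{wu}, the scalar condition through which the proof passes is also necessary.
\end{enumerate}
Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:main} contains the entire proof. Section~\ref{sec:comparison} relates it to earlier work and proves the converse. Section~\ref{sec:conclusion} concludes.

\textit{Notations}: $X'$, $\overline X$, $X^\dagger$ and $\rho(X)$ are the transpose, entrywise conjugate, Moore--Penrose inverse and spectral radius of $X$. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\otimes$ for the Kronecker product, and $\mathbf 1_{\mathcal A}$ for the indicator of an event. For integers $1\le k<l$, the \emph{window} $[k,l)$ is the set $\{k,\ldots,l-1\}$. We set $0^0=1$.

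\section{Problem Setup}\label{sec:setup}

\subsection{System Model}
The plant is
\[
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,
\]
with $A\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{m\times n}$. The vectors $x_0,w_k,v_k$ are independent, zero-mean and Gaussian, with covariances $\Sigma_0\ge0$, $Q\ge0$ and $R>0$. Put $C^{(a)}\triangleq[C',A'C',\ldots,(A')^{a-1}C']'$. We assume that $(A,C)$ is observable, and let $\Io$ be the least $a$ for which $C^{(a)}$ has rank $n$.

\subsection{Bounded Markovian Packet-loss Process}
For $k\ge1$, let $\gamma_k=1$ if $y_k$ is received and $\gamma_k=0$ if it is lost. Let $\tau_r$ count the consecutive losses just before the $r$th reception. We assume that $\{\tau_r\}$ is an irreducible time-homogeneous Markov chain on $\{0,\ldots,s\}$, $s\ge1$, independent of the plant. Its transition probabilities are $\pi_{ib}=\mathbb P(\tau_{r+1}=b\mid\tau_r=i)$.

The $j$th burst of losses corresponds to the $j$th nonzero term of $\{\tau_r\}$, which exists almost surely. Let $b_j$ be its length, $\beta_j$ the time of the first reception after it, and $\mathcal F_j$ the history of $\{\gamma_k\}$ up to time $\beta_j$. The window $[\beta_j,\beta_{j+1})$ consists of some number $a_{j+1}\ge1$ of receptions followed by $b_{j+1}$ losses. We have $(a_{j+1},b_{j+1})=(a,b)$ exactly when the chain continues from $b_j$ with $a-1$ zeros and then $b$. The strong Markov property therefore gives
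\begin{equation}\label{eq:law}
\mathbb P(a_{j+1}=a,\,b_{j+1}=b\mid\mathcal F_j)=p_{b_jb}(a),\qquad
p_{ib}(a)\triangleq\begin{cases}\pi_{ib},&a=1,\\ \pi_{i0}\pi_{00}^{a-2}\pi_{0b},&a\ge2.\end{cases}
\end{equation}

\subsection{Kalman Filtering with Packet Losses}
For a fixed loss pattern $\{\gamma_k\}$, the Kalman predictor $\hat x_k$ is the conditional mean of $x_k$ given the measurements received before time $k$. Its error covariance $P_k$ is a function of $\gamma_1,\ldots,\gamma_{k-1}$. In particular, $P_1$ is deterministic and $P_{\beta_j}$ is $\mathcal F_j$-measurable. Since the conditional mean is optimal, every estimator of $x_k$ from the same measurements has mean squared error at least $\tr P_k$.

\subsection{Problem of Interest}
We seek conditions for the following property, introduced in~\cite{huang}.
\begin{definition}
The filter is peak-covariance stable if $\sup_{j\ge1}\E\|P_{\beta_j}\|<\infty$.
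\end{definition}

\section{Main Result}\label{sec:main}

Given gains $K=[K^{(1)},\ldots,K^{(\Io-1)}]$ with $K^{(a)}\in\mathbb C^{n\times am}$, put
\[
F_a\triangleq A^a+K^{(a)}C^{(a)}\quad(1\le a<\Io),\qquad F_a\triangleq0\quad(a\ge\Io).
\]
With $\mathbf P\triangleq[\pi_{ib}]_{i,b=1}^s$ and $\mathbf Q\triangleq[\pi_{i0}\pi_{0b}]_{i,b=1}^s$, define
\begin{equation}\label{eq:H}
H_K\triangleq\operatorname{diag}\big(A\otimes A,\ldots,(A\otimes A)^s\big)
\Big[\mathbf P'\otimes(\overline{F_1}\otimes F_1)
+\mathbf Q'\otimes\sum_{a=2}^{\Io-1}\pi_{00}^{a-2}\,\overline{F_a}\otimes F_a\Big].
\end{equation}
If $\Io=1$, there are no gains and $H_K=0$.

\begin{theorem}[Theorem 1 of \cite{wu}]\label{thm:main}
Let $(A,C)$ be observable and let the losses be bounded Markovian, as in Section~\ref{sec:setup}. If $\rho(H_K)<1$ for some $K$, then the filter is peak-covariance stable.
\end{theorem}

The proof needs one definition and one lemma. Both concern a fixed loss pattern.

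\begin{definition}
A vector $x\in\mathbb R^n$ is silent on $[k,l)$ if $CA^{t-k}x=0$ for every $t\in[k,l)$ with $\gamma_t=1$. The silent growth of the window is
\[
\mu(k,l)\triangleq\max\big\{\|A^{l-k}x\|^2:\ x\text{ silent on }[k,l),\ \|x\|\le1\big\}.
\]
\end{definition}

\begin{lemma}\label{lem:window}
For each integer $L\ge0$ there is a constant $c$ such that, for every loss pattern and every window $[k,l)$ with at most $L$ losses,
\[
\tr P_l\le\mu(k,l)\tr P_k+c\qquad\text{and}\qquad\mu(k,l)\le c.
\]
\end{lemma}

\noindent{\it Proof.}
Stack the measurements $y_t$ received in $[k,l)$ into a vector $Y$, and the corresponding matrices $CA^{t-k}$ into a matrix $O$. (If there are none, take $Y=0$ and $O=0$.) Then $Y=Ox_k+\eta$ and $x_l=A^{l-k}x_k+\zeta$, where $\eta$ and $\zeta$ are linear in the noises $w_t,v_t$, $t\in[k,l)$. Estimate $x_l$ by $A^{l-k}\big(\hat x_k+O^\dagger(Y-O\hat x_k)\big)$. The error is
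\[
A^{l-k}(I-O^\dagger O)(x_k-\hat x_k)+\xi,\qquad \xi\triangleq\zeta-A^{l-k}O^\dagger\eta .
\]
The matrix $I-O^\dagger O$ is the orthogonal projector onto $\ker O$, the space of silent vectors. Hence $\|A^{l-k}(I-O^\dagger O)\|^2=\mu(k,l)$. Also, $\xi$ has zero mean and is independent of $x_k-\hat x_k$. By optimality of $\hat x_l$,
\begin{equation}\label{eq:window}
\tr P_l\le\mu(k,l)\tr P_k+\E\|\xi\|^2.
\end{equation}

Let $T\triangleq(L+1)\Io$. Both $\mu(k,l)$ and $\E\|\xi\|^2$ depend only on the binary word $\gamma_k\cdots\gamma_{l-1}$. Let $c$ bound them over the finitely many words of length at most $T$. This settles the case $l-k\le T$.

If $l-k>T$, cut $[l-T,l)$ into $L+1$ blocks of length $\Io$. One block contains no loss. By observability, the trajectory of a silent vector is zero from the start of that block onwards. Thus $\mu(k,l)=\mu(l-T,l)=0$, and \eqref{eq:window} applied to $[l-T,l)$ gives $\tr P_l\le c$.
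\hfill$\square$

\medskip
\noindent{\it Proof of Theorem~\ref{thm:main}.}
Fix $j\ge1$. Put $G_r\triangleq A^{b_r}F_{a_r}$ for $r>j$, and $\Phi_N\triangleq G_{j+N}\cdots G_{j+1}$, with $\Phi_0=I$.

\smallskip
\emph{Step 1: The gains do not affect silent vectors.}
If $C^{(a)}z=0$, then $F_az=A^az$. This is immediate for $a<\Io$, and for $a\ge\Io$ we have $z=0$. Now let $x$ be silent on $[\beta_j,\beta_{j+N})$ and put $z_r\triangleq A^{\beta_r-\beta_j}x$. For $j<r\le j+N$, the window $[\beta_{r-1},\beta_r)$ opens with $a_r$ receptions. So $C^{(a_r)}z_{r-1}=0$, and $z_r=A^{b_r}A^{a_r}z_{r-1}=G_rz_{r-1}$. Hence $z_{j+N}=\Phi_Nx$, and
\begin{equation}\label{eq:silent}
\mu(\beta_j,\beta_{j+N})\le\|\Phi_N\|^2.
\end{equation}

\emph{Step 2: The powers of $H_K$ give the second moments of $\Phi_N$.}
By \eqref{eq:H}, the $(b,i)$ block of $H_K$ is $[H_K]_{b,i}=\sum_{a\ge1}p_{ib}(a)\,\overline{A^bF_a}\otimes A^bF_a$. Let
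\[
Z_N(b)\triangleq\E\big[(\overline{\Phi_N}\otimes\Phi_N)\mathbf 1_{\{b_{j+N}=b\}}\mid\mathcal F_j\big].
\]
Conditioning on $\mathcal F_{j+N}$ and using \eqref{eq:law} gives $Z_{N+1}(b)=\sum_{i=1}^s[H_K]_{b,i}Z_N(i)$. Therefore $Z_N(b)=[H_K^N]_{b,b_j}$. Now $\|\Phi_N\|^2$ is at most the sum of the $n^2$ numbers $|(\Phi_N)_{pq}|^2$, each of which is an entry of $\overline{\Phi_N}\otimes\Phi_N$. Summing over $b$ and using \eqref{eq:silent}, we obtain
\begin{equation}\label{eq:mean}
\E\big[\mu(\beta_j,\beta_{j+N})\mid\mathcal F_j\big]\le sn^2\|H_K^N\|.
\end{equation}

\emph{Step 3: A scalar recursion.}
Since $\rho(H_K)<1$, we can fix $N\ge1$, independent of $j$, with $sn^2\|H_K^N\|\le\frac12$. The window $[\beta_j,\beta_{j+N})$ has at most $L=Ns$ losses, and $P_{\beta_j}$ is $\mathcal F_j$-measurable. By Lemma~\ref{lem:window} and \eqref{eq:mean}, the numbers $u_j\triangleq\E\tr P_{\beta_j}$ satisfy
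\[
u_{j+N}\le\tfrac12u_j+c\qquad(j\ge1).
\]
For $j\le N$, the lemma applied to $[1,\beta_j)$ gives $u_j\le c\,(\tr P_1+1)$. By induction, $\E\|P_{\beta_j}\|\le u_j\le c\,(\tr P_1+2)$ for all $j$.
\hfill$\square$

\section{Comparison with~\cite{wu}}\label{sec:comparison}

Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{Ingredients of the Two Proofs}
The proof in~\cite{wu} uses the gains to bound the covariance, and so has to follow the noise through every gain and every loss history. It relies on a multi-step variational formula for the Riccati map~\cite{xiao}, a uniform bound on the iterates of that map~\cite{huang}, and the joint law of all sojourn times~\cite{xiao}. It then bounds nine remainder matrices and solves a vectorized recursion with forcing terms.

In Section~\ref{sec:main} the gains never meet the noise. The noise appears only in Lemma~\ref{lem:window}, where a maximum over finitely many words disposes of it. The gains serve only to rewrite a noise-free trajectory. This removes both Riccati lemmas, the sums over histories, the remainder matrices and all matrix inequalities. What the two proofs share is the one-step law \eqref{eq:law} and the Kronecker calculus, from which $H_K$ is built. Three standing assumptions of~\cite{wu} also go unused: that $(A,Q^{1/2})$ is controllable, that $A$ has no eigenvalue inside the unit circle, and that the chain starts in its stationary distribution.

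The individual tools are not new. Bounding the Kalman filter by a suboptimal estimator, such as a least-squares fit on a window, is a classical device. The closest antecedents of Lemma~\ref{lem:window} are the trace bounds of Quevedo, Ahl\'en and Johansson~\cite{quevedo} and the analysis of random observability matrices and their kernels by Rohr, Marelli, Sui and Fu~\cite{rohr,marelli}. Step 1 is a time-varying form of the textbook fact that output injection leaves the unobservable dynamics unchanged. Step 2 is the usual second-moment identity for Markov jump linear systems~\cite{costa}. Our contribution is to join them through the silent growth $\mu$.

\subsection{An Exact Condition}
By \eqref{eq:law}, we have $\E[\mu(\beta_j,\beta_{j+N})\mid\mathcal F_j]=q_N(b_j)$ for a function $q_N$ that does not depend on $j$. Each $q_N(i)$ is a finite sum, because $\mu$ vanishes on windows containing $\Io$ consecutive receptions. Put $\bar q_N\triangleq\max_{1\le i\le s}q_N(i)$. The hypothesis $\rho(H_K)<1$ was used only to make $\bar q_N$ small.

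\begin{proposition}\label{prop:exact}
In the setting of Section~\ref{sec:setup}, the filter is peak-covariance stable if $\bar q_N<1$ for some $N\ge1$. The converse holds if $(A,Q^{1/2})$ is controllable and $\{\tau_r\}$ starts in its stationary distribution $(\pi_0,\ldots,\pi_s)$.
\end{proposition}

\noindent{\it Proof.}
Sufficiency is Step 3 with $\bar q_N$ in place of $\frac12$.

For the converse, fix a loss pattern and an integer $J\ge2$, and let $l=\beta_{Jn}$. Represent $x_0,w_t,v_t$ $(t<l)$ as $\Sigma_0^{1/2},Q^{1/2},R^{1/2}$ times disjoint blocks of a standard Gaussian vector $\omega$. Write $x_l=M\omega$, and let $D\omega$ be the data received before $l$. Then $P_l=M(I-D^\dagger D)M'$. Consequently, for any $\kappa>0$ and any pairwise orthogonal $\omega_r\in\ker D$ with $\|\omega_r\|^2\le\kappa$,
\begin{equation}\label{eq:lower}
\kappa\tr P_l\ge\sum_r\|M\omega_r\|^2.
\end{equation}

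For $1\le r<J$, let $k=\beta_{rn}$ and let $z$ attain the maximum in $\mu(k,l)$. We construct $\omega_r$ as follows. By controllability, choose the process noise on $[k-n,k)$, as a fixed linear function of $z$, to steer the state from $x_{k-n}=0$ to $x_k=z$. On the same window set $v_t=-Cx_t$, which is possible as $R>0$. Set all other coordinates to zero.

The outputs before $k$ vanish and $z$ is silent, so $\omega_r\in\ker D$. Moreover, $\|M\omega_r\|^2=\mu(k,l)$, and $\|\omega_r\|^2\le\kappa$ for some $\kappa$ depending only on $A,C,Q,R$. Since $\beta_1\ge2$ and $\beta_{j+1}\ge\beta_j+2$, the windows $[k-n,k)$ are well defined and disjoint. So the $\omega_r$ are orthogonal, and \eqref{eq:lower} applies.

Next, $\mathbb P(b_j=b)\ge\pi_b$ for all $j$ and all $b\ge1$. For $j=1$ this holds because $\tau_1=b$ implies $b_1=b$. It passes from $j$ to $j+1$ by \eqref{eq:law}, since
\[
\sum_{i=1}^s\pi_i\sum_{a\ge1}p_{ib}(a)=(\pi_b-\pi_0\pi_{0b})+\pi_0(1-\pi_{00})\frac{\pi_{0b}}{1-\pi_{00}}=\pi_b .
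\]
Taking expectations in \eqref{eq:lower} now yields
\[
\kappa\,\E\tr P_{\beta_{Jn}}\ge\sum_{r=1}^{J-1}\E\,\mu(\beta_{rn},\beta_{Jn})\ge\Big(\min_b\pi_b\Big)\sum_{r=1}^{J-1}\bar q_{rn}.
\]
All $\pi_b$ are positive by irreducibility. If the filter is peak-covariance stable, the left side is bounded in $J$, and hence $\bar q_{rn}\to0$.
\hfill$\square$

\medskip
The closest result is Theorem 14 of~\cite{marelli}. It treats more general measurement models through a Jordan decomposition of $A$, concerns deterministic times, and leaves a boundary case undecided.

\begin{example}
The numerical example of~\cite{wu} has
\[
A=\begin{bmatrix}1.3&0.3\\0&1.2\end{bmatrix},\qquad C=[\,1\ \ 1\,],\qquad\text{so that}\qquad
\det\begin{bmatrix}C\\CA^t\end{bmatrix}=2(1.3^t-1.2^t).
\]
The determinant is nonzero for $t\ge1$, so $\mu$ vanishes on every window with two receptions. In particular, $\mu(\beta_j,\beta_{j+2})=0$. By Lemma~\ref{lem:window}, for each $s$ the peak covariances of this plant are bounded by a deterministic constant, whatever the transition probabilities.
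\end{example}

\section{Conclusion}\label{sec:conclusion}
For an observable plant with bounded Markovian losses, we derived the stability theorem of~\cite{wu} from a single trace inequality. The spectral condition enters only as a bound on the expected growth of silent trajectories. With controllable process noise and a stationary chain, the filter is peak-covariance stable exactly when this expected growth over some fixed number of bursts is below one from every initial burst length.

\end{document}
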